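# Degrees of Freedom of Generalized Isotonic Recursive Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the fitting done by a high dimensional isotonic regression is divided among the iterations of the generalized isotonic recursive partitioning (GIRP) algorithm of Luss and Rosset. On the grid $\{0,\dots,q-1\}^d$, as $d\to\infty$ with $q$ arbitrary, the first cut accounts for a fraction $2/\pi$ of the total, and each later cut also has a universal share. This holds for $l_2$ loss with a range of additive signals, and for general convex losses, including Huber's, with weak additive signals. The proof shows that the optimal fit converts noise into an explicit additive trend. As a consequence, isotonic regression of Gaussian noise has $(1+O(d^{-1/2}))\,6q^d/(\pi d(q^2-1))$ degrees of freedom, uniformly in $q$. A second consequence is that, for weak additive signals and $l_2$ loss, no stopping point improves to first order on the better end of the path.

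## 1 Introduction

In this paper, we compute how much fitting is done by each iteration of GIRP (Luss and Rosset 2014). Given responses $y_x$ at the $n$ points of a partially ordered set $V$ and a convex loss $\rho$, the algorithm addresses the problem

$$\min\Big\{L(\theta)=\frac1n\sum_{x\in V}\rho(y_x-\theta_x)\ :\ \theta_x\le\theta_{x'}\ \ \forall x\preceq x'\Big\}. \tag{1}$$

It starts from a constant model $M_0$ and splits one group of observations per iteration. The resulting models $M_0,M_1,\dots$ serve as a regularization path for a solution $\hat\theta$ of (1).

Simulations by Luss et al. (2012) with $l_2$ loss show that this path is very uneven. The first cut often uses half of the degrees of freedom in dimension six, and its share grows with the dimension. Luss and Rosset (2014, Section 2.5) expect similar behavior under other losses. This raises a question. Does the first cut eventually do all of the fitting, and if not, what is its limiting share and how does it depend on the loss?

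Existing theory concerns the end of the path. With $l_2$ loss and Gaussian noise, the degrees of freedom of $\hat\theta$ equal its expected number of blocks (Meyer and Woodroofe 2000). For a constant signal they equal the statistical dimension of the isotonic cone, which on a chain is $\sum_{i\le n}1/i$ (see Amelunxen et al. 2014). On a grid of dimension $d\ge3$, Han et al. (2019) place this quantity between $c_dn^{1-2/d}$ and $Cn^{1-2/d}\log^8n$. A ratio of degrees of freedom requires leading constants, and we know of no earlier result that gives them for either $\hat\theta$ or $M_k$ in these dimensions.

Our main result is that on a high dimensional grid the first cut takes the share $2/\pi$. The models $M_k$ behave like successive quantizations of a normal random variable, and the loss and the noise law affect only its scale and the direction of the fitted trend. The main tool is a random flow that carries positive residuals upward to negative ones. Whatever cannot be cancelled in this way is, up to a negligible error, a deterministic additive function.

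Section 2 describes the limit and states the theorems, and Section 3 evaluates the limit in examples. The longer proofs are in the Appendix.

### 1.1 Definitions

Let $V=\{0,\dots,q-1\}^d$ with the coordinatewise order, so that $n=q^d$. Limits are taken as $d\to\infty$, and $q\ge2$ may depend on $d$ in any way. Put

$$v=\frac{q^2-1}{12},\qquad s=\frac1{q\sqrt d},\qquad \ell_x=\sum_{j=1}^d\Big(x_j-\frac{q-1}2\Big).$$

Sums over $V$ are normalized. We write $\langle\theta,\theta'\rangle=n^{-1}\sum_x\theta_x\theta'_x$, $\|\theta\|^2=\langle\theta,\theta\rangle$, $\theta[A]=n^{-1}\sum_{x\in A}\theta_x$ and $p(A)=|A|/n$. Thus $\|\ell\|^2=dv\asymp s^{-2}$. An *upper set* contains every point above any of its points, a *lower set* is the complement of an upper set, and an *antichain* has no two comparable points.

The data are $y_x=\mu_x+\varepsilon_x$ with i.i.d. noise. The signal is additive, $\mu_x=\sum_jg_j(x_j)$, where each $g_j$ is nondecreasing and has mean zero.

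The loss and the noise law are fixed. We assume that $\rho$ is convex and differentiable, that $\psi=\rho'$ satisfies $|\psi(t)|\le C(1+|t|)$, and that $E|\varepsilon|^5<\infty$. The score $\xi=\psi(\varepsilon)$ is assumed nondegenerate with mean zero, and

$$E|\psi(\varepsilon+h)-\xi-h\eta|=o(h)\qquad(h\to0) \tag{2}$$

for some integrable $\eta=\psi'(\varepsilon)$ with $E\eta>0$. These conditions admit the $l_2$ loss, Huber's loss when the noise has a positive density, and the $p$-norm losses, $1<p<2$, when it has a bounded density. Rescaling $\rho$ does not change the path, so we take $E\eta=1$. The $l_2$ loss is then $t^2/2$. Set

$$m=E\xi_+=\tfrac12E|\xi|.$$

For fixed $\theta$, the test loss is $R(\theta)=EL(\theta)$. We measure fitting by the *optimism*

$$\operatorname{opt}(\theta)=R(\theta)-L(\theta)-\{R(0)-L(0)\},$$

where the term in braces has mean zero. For $l_2$ loss, $\operatorname{opt}(\theta)=\langle\varepsilon,\theta\rangle$, and the degrees of freedom of an estimator (Efron 1986) are $\operatorname{df}=nE[\operatorname{opt}]/\operatorname{Var}(\varepsilon)$.

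Constants $C$ may depend on $\rho$, the noise law and the constant $B$ introduced below, but never on $q$ or $d$.

## 2 Fitting Along the GIRP Path in High Dimension

Section 2.1 recalls the algorithm and Section 2.2 constructs the trend that it ends up fitting. Section 2.3 states the main results, and Sections 2.4 and 2.5 draw two consequences.

### 2.1 The partitioning algorithm and its Gaussian counterpart

Write $\Phi_t(A)=n^{-1}\sum_{x\in A}\psi(y_x-t)$. A *weight* $w_G$ of a group $G$ is a root of $t\mapsto\Phi_t(G)$. An *optimal cut* is an upper set $G^+$ of $G$ that maximizes $\Phi_{w_G}(G^+)$, and we call the maximum the *value* of $G$. GIRP begins with the single group $V$ and repeatedly replaces a group of largest value by $G^+$ and $G\setminus G^+$. The model $M_k$ assigns to each group present after $k$ cuts its weight.

Weights and cuts need not be unique, and Won and Jung (2024) show that for Huber's loss the choice can affect correctness. Our results hold for every measurable choice, and $\hat\theta$ denotes any exact solution of (1).

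The same procedure can be run on a standard normal variable $Z$. An interval $I$ has weight and value

$$z_I=E[Z\mid Z\in I],\qquad \operatorname{val}(I)=E[(Z-z_I)_+;\,Z\in I].$$

Starting from $\mathbb R$, repeatedly split an interval of largest value at its weight. Splitting a distribution at conditional means goes back to Dubins (1968). After $k$ splits, let $Q$ be the step function equal to $z_I$ on each interval $I$, and let $\mathcal Q_k$ be the finite set of such functions obtained from all ways of breaking ties. Define

$$\gamma(Q)=E\,Q(Z)^2=E\,ZQ(Z).$$

For $k=1$ we have $Q(z)=\sqrt{2/\pi}\,\operatorname{sign}(z)$, so $\gamma=2/\pi$.

### 2.2 The limiting model

For $\tau\ge0$, let $u_j$ be the least squares approximation of $g_j$ by a sequence whose increments are all at least $\tau$. Put

$$b_j=u_j-g_j,\qquad u_x=\sum_ju_j(x_j),\qquad b=u-\mu,\qquad \omega=\|u\|.$$

The quantity $\langle b,\ell\rangle$ is continuous in $\tau$ and vanishes at $\tau=0$. It is unbounded, because $\langle u,\ell\rangle\ge\tau dv$. We may therefore fix $\tau>0$ such that

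$$\langle b,\ell\rangle=m. \tag{3}$$

In words, the weakest effects in the signal are raised to a common level $\tau$ until a budget $m$, supplied by the noise, is spent.

The optimality conditions for $u_j$ provide multipliers $c_j(i)\ge0$ with $c_j(-1)=c_j(q-1)=0$ such that

$$b_j(i)=c_j(i-1)-c_j(i),\qquad c_j(i)>0\ \Rightarrow\ u_j(i+1)-u_j(i)=\tau. \tag{4}$$

With $e_j$ the $j$th unit vector, summation by parts gives

$$\langle b,\theta\rangle=\frac1n\sum_x\sum_jc_j(x_j)(\theta_{x+e_j}-\theta_x). \tag{5}$$

Writing $\bar c_j=q^{-1}\sum_ic_j(i)$ and taking $\theta=\ell,u,\mu$ in turn, we obtain

$$\sum_j\bar c_j=m,\qquad\langle b,u\rangle=m\tau,\qquad\langle b,\mu\rangle\ge0. \tag{6}$$

In particular $m\tau\ge\|b\|^2\ge m^2/(dv)$, and $\omega\ge\max\{\|b\|,\|\mu\|,\tau\sqrt{dv}\}$.

Call the signal *regular* if, for a constant $B$ and all $i,j$,

$$|b_j(i)|\le\frac B{dq},\qquad |u_j(i)|\le Bq\tau,\qquad\tau\to0. \tag{7}$$

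Then $\|b\|\asymp s$ and $\omega s\asymp\tau$. Every linear signal $\mu=\beta\ell$ with $0\le\beta\to0$ is regular, with $u=\tau\ell$ and $\tau=\beta+m/(dv)$. This includes signals of constant or diverging variance.

Call the signal *weak* if $\max_{i,j}|g_j(i)|=O(1/(dq))$. Then $\|\mu\|=O(\|b\|)$, so the signal is no larger in order than the spurious trend $b$, and the first models on the path can compete with the last.

Weak signals are regular, with $\tau\asymp s^2$ and $\omega\asymp s$. Indeed, (3) gives $\tau dv\le m+\langle\mu,\ell\rangle=O(1)$. Moreover, $u_j$ minus the centered line of slope $\tau$ is the isotonic regression of $g_j$ minus that line, so $\max|u_j|\le\max|g_j|+q\tau$.

We treat two cases:

- **(S)** $l_2$ loss and a regular signal;
- **(G)** any loss allowed in Section 1.1 and a weak signal.

### 2.3 Properties of the path

The first theorem says that isotonic models correlate with the noise essentially no better than they correlate with $b$, and that this bound is attained. Define

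$$D(\theta)=\langle b-\xi,\theta\rangle,\qquad D(U)=(b-\xi)[U],\qquad\theta^\circ_x=u_x+\tau\mathbf 1\{\xi_x>0\}.$$

The model $\theta^\circ$ is isotonic, since all increments of $u$ are at least $\tau$.

**Theorem 1.** *Let $d\ge6$ and assume the first condition in (7). There is a random variable $\Delta\ge0$ with $(E\Delta^{5/2})^{2/5}\le Cs/\sqrt d$ such that*

$$D(U)\ge-\Delta\quad\text{and}\quad D(\theta)\ge-12\Delta\|\theta\|$$

*for every upper set $U$ and every isotonic $\theta$. Furthermore, $E\sup_t|D(\{\theta^\circ>t\})|\le Cs/\sqrt d$.*

This identifies the end of the path and the total amount of fitting.

**Theorem 2.** *In cases (S) and (G),*

$$\|\hat\theta-u\|^2=o_P(\tau),\qquad\operatorname{opt}(\hat\theta)=(1+o_P(1))\,m\tau.$$

*In case (S) both statements also hold in mean. In case (G), $R(\hat\theta)-R(\mu)=\frac12\|b\|^2+o_P(s^2)$.*

The next theorem divides this total among the iterations.

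**Theorem 3.** *Fix $k$. In cases (S) and (G) there is a $Q_k\in\mathcal Q_k$, possibly depending on the data, such that*

$$\|M_k-\omega Q_k(u/\omega)\|=o_P(\omega),\qquad\frac{\operatorname{opt}(M_k)}{\operatorname{opt}(\hat\theta)}=\gamma(Q_k)+o_P(1).$$

*In case (S), also $\operatorname{df}(M_k)/\operatorname{df}(\hat\theta)=E\gamma(Q_k)+o(1)$. For $k=1$ these ratios converge to $2/\pi$.*

All three proofs are given in the Appendix.

### 2.4 Relations to other work on the grid

For a constant signal, Theorem 1 closes the gap in the bounds of Han et al. (2019) up to a factor that tends to one with the dimension.

**Proposition 4.** *For $l_2$ loss, $\mu=0$, $d\ge6$ and every $q\ge2$,*

$$\Big(1-\frac1{dv}\Big)\frac{m^2}{dv}\ \le\ E\|\hat\theta\|^2=E\operatorname{opt}(\hat\theta)\ \le\ \Big(1+\frac C{\sqrt d}\Big)\frac{m^2}{dv}.$$

*In particular, uniformly in $q$, the statistical dimension of the isotonic cone on $V$ is*

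$$\big(1+O(d^{-1/2})\big)\,\frac{6\,q^d}{\pi d\,(q^2-1)}.$$

**Proof.** Here $u=b$, $\tau=m/(dv)$ and $\|b\|^2=m\tau$. Since $\hat\theta$ is a projection onto a cone,

$$\|\hat\theta\|^2=\langle\varepsilon,\hat\theta\rangle=\max_{\theta\text{ isotonic}}\{2\langle\varepsilon,\theta\rangle-\|\theta\|^2\}.$$

Theorem 1 gives $\|\hat\theta\|\le\|b\|+12\Delta$, which yields the upper bound. For the lower bound take $\theta=\theta^\circ$, for which $E\langle\varepsilon,\theta^\circ\rangle=m\tau$ and $E\|\theta^\circ\|^2\le m\tau+\tau^2$. The statistical dimension is $nE\|\hat\theta\|^2$ under standard normal noise, where $m^2=1/(2\pi)$. ∎

Two ingredients of Theorem 1 have precedents. Each level set of $\theta^\circ$ follows the signs of the noise on an antichain, as in the lower bound of Han et al. (2019). We do this at all levels at once.

Deterministic flows and edge weights on the grid have been used to count antichains by Pohoata and Zakharov (2024), Falgas-Ravry et al. (2023) and Ashkenazi (2027). For $\mu=0$, our multipliers are proportional to the weights $(i+1)(q-1-i)$ of Pohoata and Zakharov. Ashkenazi measures lower sets by their flux and builds a flow by halving the set of coordinates. Our flow depends on the noise, and halving serves here to restore independence.

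### 2.5 Regularization by early stopping

Let $\mathcal E(\theta)=R(\theta)-R(\mu)$ be the excess test loss. One might expect $\mathcal E(M_k)$ to fall and then rise. For weak signals it moves monotonically from one end of the path to the other, to first order.

**Proposition 5.** *In case (G), for each fixed $k$ and with $\gamma=\gamma(Q_k)$,*

$$\mathcal E(M_k)=(1-\gamma)\,\mathcal E(M_0)+\gamma\,\mathcal E(\hat\theta)+o_P(s^2).$$

*For $l_2$ loss and a weak signal, the minimum of $\mathcal E$ over the entire path is $\min\{\mathcal E(M_0),\mathcal E(\hat\theta)\}+o_P(s^2)$.*

Since $\mathcal E(\hat\theta)$ has order $s^2$, the error terms are negligible in comparison.

**Proof.** Theorem 3 and the normal approximation (14) of the Appendix give $\|M_k\|^2=\gamma\omega^2+o_P(s^2)$ and $\langle M_k,\mu\rangle=\gamma\langle u,\mu\rangle+o_P(s^2)$. Hence

$$\|M_k-\mu\|^2=(1-\gamma)\|\mu\|^2+\gamma\|b\|^2+o_P(s^2).$$

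The first claim follows from Theorem 2 and Lemma 8(c).

For $l_2$ loss, the $M_k$ are projections of $y$ onto increasing subspaces, and the last one is $\hat\theta$ (Luss et al. 2012, Corollary 3). So for all $k\ge K$,

$$\|M_k-\hat\theta\|^2\le\|M_K-\hat\theta\|^2=(1-\gamma(Q_K)+o_P(1))\,\omega^2.$$

It remains to show that $\min_{\mathcal Q_K}\gamma\to1$ as $K\to\infty$. Splitting $I$ raises $\gamma$ by at least $4\operatorname{val}(I)^2$. Therefore, at one of the first $K$ steps, all values are at most $1/(2\sqrt K)$. If $I\cap[-T,T]$ has length $h$, then $\operatorname{val}(I)\ge\varphi(T)h^2/8$, where $\varphi$ is the normal density. The mesh of the partition thus tends to zero on every compact set, and $1-\gamma=E(Z-Q(Z))^2\to0$. ∎

## 3 Evaluation of the limit

Table 1 lists the first shares, computed from normal integrals. Three cuts already do about seven eighths of the fitting.

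| Number of cuts $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Distance of the $k$th split from 0 | 0 | 0.798 | 0.798 | 1.366 | 1.366 | 0.378 | 0.378 |
| Cumulative share $\gamma$ | 0.637 | 0.756 | 0.875 | 0.905 | 0.936 | 0.947 | 0.958 |

*Table 1: Limiting share of the total optimism after $k$ cuts.*

For binary covariates with effects $\beta_j=g_j(1)-g_j(0)$, equation (3) reads $\sum_j(\tau-\beta_j)_+=4m$, and the fitted effects are $\max(\beta_j,\tau)$. Suppose half of the effects vanish and the rest equal $10m/d$. Then the nonzero effects are recovered, every irrelevant variable receives the spurious effect $8m/d$, and the optimism is twice that under a constant signal.

Next take $l_2$ loss and $\mu=m\ell/(dv)$, so that $u=2\mu$. By Proposition 5, even the best model on the path has excess test loss $(1+o_P(1))\,m^2/(2dv)$. By Theorem 2, the shrunken model $\hat\theta/2$ has excess test loss of smaller order. Early stopping does shrink the trend $u$ by the factor $\gamma$, but in this example the quantization error it adds cancels the gain exactly.

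## 4 Conclusion

On a high dimensional grid, isotonic regression turns noise into an additive trend, and GIRP quantizes the resulting fit as it would a normal variable. This gives the share $2/\pi$ for the first cut and confirms that the concentration of fitting in early iterations extends beyond $l_2$ loss.

The results are limited to complete grids and additive signals, and for general losses to weak signals. They do not cover the experiments of Luss and Rosset (2014), where early stopping helps under continuous random designs with strong signals and outliers. The shares for such designs remain to be determined.

## 5 Appendix

The proofs use some further notation. Let $X$ be uniform on $V$, and write $\|Y\|_*=(E|Y|^{5/2})^{2/5}$. For independent centered $Y_i$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big\|\sum_iY_i\Big\|_*\le C_0\Big(\sum_i\|Y_i\|_*^2\Big)^{1/2}, \tag{8}$$

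and the same holds for fourth moments. A *$J$-slice* is a subgrid obtained by fixing the coordinates in $J\subseteq\{1,\dots,d\}$.

For $\zeta\in\mathbb R^V$, let $N(\zeta)$ be the least $N\ge0$ such that $\zeta[U]\le Np(U)^{3/5}$ for all upper sets $U$ and $-\zeta[A]\le Np(A)^{3/5}$ for all lower sets $A$. This functional is sublinear and has the following properties.

**(N1)** $\langle\zeta,\theta\rangle\le12N(\zeta)\|\theta\|$ for isotonic $\theta$. Indeed,
$$\langle\zeta,\theta\rangle=\int_0^\infty\big(\zeta[\theta>t]-\zeta[\theta<-t]\big)dt\le2N(\zeta)\int_0^\infty\min(1,\|\theta\|^2/t^2)^{3/5}dt.$$

**(N2)** $\zeta[U]-tp(U)\le N(\zeta)^{5/2}t^{-3/2}$ for upper sets $U$ and $t>0$. This holds because the left side can be positive only if $p(U)^{2/5}<N(\zeta)/t$.

**(N3)** $N(\zeta)^{5/2}$ is at most the average of $N(\zeta|_S)^{5/2}$ over the $J$-slices $S$, each normalized by its own size. This is Hölder's inequality. In particular, $N(\zeta)\le\|\zeta_X\|_*$ for deterministic $\zeta$.

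Let $\kappa(d_0)$ be the supremum of $q\|N(\zeta)\|_*$ over all $q\ge2$, all $d\ge d_0$, and all arrays of independent centered variables with $\|\zeta_x\|_*\le1$.

**Lemma 6.** $\kappa(3)<\infty$.

**Proof.** Consider such an array on a three dimensional box with arbitrary sides and $h$ points. Let $S=\max_U\sum_{x\in U}\zeta_x$ over the upper sets of the box. We show by induction on $h$ that $\|S\|_*\le2Kh^{2/3}$ for a large absolute integer $K$.

If no side exceeds $K$, then $\|S\|_*\le h\le Kh^{2/3}$. Otherwise, let $l$ be the longest side. Divide all lines parallel to it, in the same way, into $\lceil l/K\rceil$ segments of length at most $K$. The segments form a box with at most $2h/K$ points.

Given $U$, the segments meeting $U$ form an upper set $U_{\rm out}$ of this box, and those contained in $U$ form an upper set $U_{\rm in}$. The two differ in at most one segment per line, and there are $h/l\le h^{2/3}$ lines. Let $Y_\sigma^\pm$ be the sum of $(\zeta_x)_\pm$ over a segment $\sigma$. Since $EY_\sigma^+=EY_\sigma^-\le K$,

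$$\sum_{U}\zeta_x\le\sum_{U_{\rm out}}Y^+_\sigma-\sum_{U_{\rm in}}Y^-_\sigma\le Kh^{2/3}+\sum_{U_{\rm out}}(Y^+_\sigma-EY^+_\sigma)+\sum_{U_{\rm in}}(EY^-_\sigma-Y^-_\sigma).$$

Each of the two centered arrays has independent entries, of norm at most $2C_0\sqrt K$ by (8). By induction,

$$\|S\|_*\le Kh^{2/3}+8C_0K^{3/2}(2h/K)^{2/3}\le2Kh^{2/3}$$

provided $K^{1/6}\ge16C_0$.

Now let $d=3$. Divide each axis into the intervals $\{i:2^k\le q-i<2^{k+1}\}$, $0\le k\le\log_2q$. The box with indices $(k_1,k_2,k_3)$ has at most $h=2^{k_1+k_2+k_3}$ points, and an upper set of $V$ that meets it has at least $h$ points. Hence

$$\frac{\zeta[U]}{p(U)^{3/5}}\le\sum_{\rm boxes}\frac{q^{-3}S_{\rm box}}{(h/q^3)^{3/5}}.$$

The right side has norm at most $2Kq^{-1}\sum_{\rm boxes}(h/q^3)^{1/15}\le C/q$. Lower sets are handled by reflection, and dimensions $d>3$ by (N3). ∎

**Lemma 7.** *Let $d\ge6$. Let the pairs $(P_x^+,P_x^-)$ be independent across $x$ and nonnegative, with $EP_x^\pm=m$ and $\|P_x^\pm\|_*\le B$. Let $c_j\ge0$ satisfy $c_j(-1)=c_j(q-1)=0$ and $\sum_j\bar c_j=m$. Suppose that $b_j(i)=c_j(i-1)-c_j(i)$ satisfies $|b_j|\le B/(dq)$, and put $b_x=\sum_jb_j(x_j)$. Then, with $C$ depending only on $B$ and $m$,*

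$$\|N(P^+-P^--b)\|_*\le C\kappa(\lfloor d/2\rfloor)\,s.$$

**Proof.** Note that $c_j\le B/d$. Send the nonnegative amount

$$c_j(x_j)\,P_x^+P^-_{x+e_j}/m^2$$

from $x$ to $x+e_j$, and let $F_x$ be the outflow minus the inflow at $x$. No flow leaves an upper set or enters a lower set, so $N(F)=0$. It therefore suffices to bound $N(r)$ for $r=P^+-P^--b-F$.

We have $r=\sum_jr^j$, where

$$r_x^j=\frac{P_x^+}m\Big(\bar c_j-c_j(x_j)\frac{P^-_{x+e_j}}m\Big)-\frac{P_x^-}m\Big(\bar c_j-c_j(x_j-1)\frac{P^+_{x-e_j}}m\Big)-b_j(x_j).$$

Terms involving points outside $V$ have coefficient zero. By independence, $Er_x^j=0$ for every $x$.

For a set $J$ of coordinates, put

$$r^J=\sum_{j\in J}r^j,\qquad b_x^J=\sum_{j\in J}b_j(x_j),\qquad\alpha_x^J=\sum_{j\in J}(c_j(x_j)-\bar c_j).$$

Summed over $J$, the two brackets in $r_x^j$ have means $-\alpha_x^J$ and $-\alpha_x^J-b_x^J$. They are independent of $(P_x^+,P_x^-)$, and by (8) they deviate from their means by at most $C/\sqrt d$ in norm. Thus

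$$\|r_x^J\|_*\le\nu_x:=C\big(d^{-1/2}+|\alpha_x^J|+|b_x^J|\big).$$

The function $\nu$ is constant on $J$-slices. Applying (8) to the independent coordinates of $X$ gives

$$\|\alpha_X^J\|_*+\|b_X^J\|_*\le C/\sqrt d. \tag{9}$$

The variable $r_x^J$ involves only points that agree with $x$ outside $J$. Distinct points of one $J$-slice differ outside $J$. Hence the entries of $r^J$ on a $J$-slice are independent and centered, and (N3) and (9) give

$$\|N(r^J)\|_*\le\kappa(d-|J|)\,q^{-1}\|\nu_X\|_*\le C\kappa(d-|J|)\,s.$$

Apply this to two complementary sets of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, and add. ∎

**Theorem 1:**

**Proof.** We use Lemma 7 twice. First let $\zeta$ be any independent centered array with $\|\zeta_x\|_*\le1$. Apply the lemma with $m=1$ and

$$P_x^\pm=(\zeta_x)_\pm+1-E(\zeta_x)_+,\qquad c_j(i)=\frac{(i+1)(q-1-i)}{2dv}.$$

These multipliers correspond to $b=\ell/(dv)$, and $N(b)\le Cs$ by (N3) and (8). Together with Lemma 6, which also covers $3\le d<6$, this shows that every independent centered array in dimension $d\ge3$ satisfies

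$$\|N(\zeta)\|_*\le Cs\max_x\|\zeta_x\|_*. \tag{10}$$

That is, $\kappa(d_0)\le C/\sqrt{d_0}$.

Now apply Lemma 7 with $P^\pm=\xi_\pm$ and the multipliers in (4). Then $\Delta=N(\xi-b)$ satisfies $\|\Delta\|_*\le Cs/\sqrt d$. The two lower bounds on $D$ follow from the definition of $N$ and from (N1).

For the last claim we need the classical bound $p(A)\le Cs$ for antichains $A$. It follows from (10) by placing independent signs on $A$, zeros elsewhere, and taking the upper set generated by the positive signs.

The set $A_t=\{t-\tau<u\le t\}$ is an antichain, and

$$\{\theta^\circ>t\}=\{u>t\}\cup(A_t\cap\{\xi>0\}).$$

By (4), an edge with a positive multiplier enters $\{u>t\}$ exactly when it starts in $A_t$. So (5) gives $b[u>t]=m\,p(A_t)+\alpha[A_t]$, where $\alpha=\alpha^{\{1,\dots,d\}}$. Therefore

$$D(\{\theta^\circ>t\})=\alpha[A_t]+b[A_t\cap\{\xi>0\}]-\xi[u>t]-(\xi_+-m)[A_t].$$

When $V$ is ordered by $u$, the last two terms are differences of normalized partial sums of i.i.d. centered variables. By Doob's inequality their suprema have mean at most $Cn^{-1/2}\le Cs/\sqrt d$.

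The first two terms are bounded in absolute value by the sum of $(|\alpha^J|+|b^J|)[A_t]$ over two complementary halves $J$. On each $J$-slice the integrand is constant and $A_t$ occupies a fraction at most $Cs$. By (9), these terms are at most $Cs/\sqrt d$. ∎

The next lemma reduces a general loss to a quadratic one.

**Lemma 8.** *In case (G), fix $K$. Uniformly over upper sets $U$, over $|t|\le K\omega$, and over isotonic $\theta$ with $\max_x|\theta_x|\le K\omega$:*

(a) $\Phi_t(U)=(u-t)[U]-D(U)+o_P(s)$;

(b) $L(\theta)-L(0)=\frac12\|\theta-u\|^2-\frac12\omega^2+D(\theta)+o_P(s^2)$;

(c) $R(\theta)-R(\mu)=\frac12\|\theta-\mu\|^2+o(s^2)$, *and this also holds for $\theta=u$.*

*In case (S) all three hold with no error term and no restriction on $t$ or $\theta$.*

**Proof.** Case (S) is immediate from $y=u-(b-\xi)$.

In case (G), first fix $z$, and put $t=z\omega$ and $h_x=\mu_x-t$, so that $\|h\|=O(s)$. Let $\delta>0$. By (2) and the growth bound on $\psi$,

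$$E|\psi(\varepsilon_x+h_x)-\xi_x-h_x\eta_x|\le\delta|h_x|+C_\delta h_x^2,$$

whose average over $x$ is at most $C\delta s+o(s)$.

To replace $\eta_x$ by its mean, write $\eta-1=\eta'+\eta''$, with $\eta'$ bounded and centered and $E|\eta''|\le\delta$. Then $E\sup_U|(h(\eta-1))[U]|$ is bounded by three contributions:

- The part $\eta''$ contributes at most $\delta\|h\|$.
- The part $\eta'$ on $\{|h_x|>\sqrt s\}$ contributes at most $C_\delta\|h\|^2/\sqrt s=o(s)$.
- The part $\eta'$ on the remaining points contributes at most $C_\delta s^{3/2}$, by (10).

Since $\delta$ is arbitrary, (a) holds at $t=z\omega$. Monotonicity of $\Phi_t(U)$ in $t$ and a fine finite grid of values of $z$ give uniformity.

Part (b) follows by inserting (a) into

$$L(0)-L(\theta)=\int\big(\Phi_t(\{\theta>t\})-\mathbf 1\{t<0\}\Phi_t(V)\big)\,dt. \tag{11}$$

For (c), let $\lambda(h)=-E\psi(\varepsilon-h)$ and $\Lambda(h)=\int_0^h\lambda$. The function $\lambda$ is nondecreasing, $\lambda(h)=h+o(h)$, and $|\lambda(h)|\le C|h|$. Hence $|\Lambda(h)-h^2/2|\le\delta h^2+C_\delta h^4$. Now $R(\theta)-R(\mu)$ is the average of $\Lambda(\theta_x-\mu_x)$, and the average of $(\theta_x-\mu_x)^4$ is $O(s^4)$ by (8). ∎

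For $\theta$ as in Lemma 8, parts (b) and (c) combine to give

$$\operatorname{opt}(\theta)=\langle b,\theta\rangle-D(\theta)+o_P(s^2), \tag{12}$$

again with no error and no restriction in case (S).

**Theorem 2:**

**Proof.** *Case (S).* By (6),

$$D(\theta^\circ)=\tau\,b[\xi>0]-\langle\xi,u\rangle-\tau(\xi_+-m)[V].$$

Since $b[V]=0$, each term is a sum of independent variables with total mean zero. Hence $E|D(\theta^\circ)|\le C\omega n^{-1/2}\le C\tau/\sqrt d$.

Put $h=\|\hat\theta-u\|$. Comparing $\hat\theta$ with $\theta^\circ$ in Lemma 8(b), and then using Theorem 1, gives

$$h^2+2D(\hat\theta)\le\tau^2+2D(\theta^\circ),\qquad D(\hat\theta)\ge-12\Delta(\omega+h).$$

It follows that

$$h^2+|D(\hat\theta)|\le C\big(\tau^2+|D(\theta^\circ)|+\Delta\omega+\Delta^2\big).$$

The right side has mean at most $C\tau(\tau+d^{-1/2})=o(\tau)$. Finally, $\operatorname{opt}(\hat\theta)=m\tau+\langle b,\hat\theta-u\rangle-D(\hat\theta)$ and $\|b\|^2\le m\tau$, which proves the claims.

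*Case (G).* We must first control large fitted values. For a small constant $a>0$, define

$$H(t)=\max_U\{\Phi_t(U)+a\min(t,1)\,p(U)\},$$

with the maximum over upper sets. We claim that

$$EH(t)\le\frac{Cs^{5/2}}{t^{3/2}(1+t)}\qquad(t>0). \tag{13}$$

Choose $t_0$ with $a_0=-\psi(-t_0)>0$, and recall that $\max_x|\mu_x|$ is bounded. Let $T$ be a large constant.

For $t>T$ we have $\psi(y_x-t)\le-a_0+Y_x$, where $Y_x=C(1+|\varepsilon_x|)\mathbf 1\{\varepsilon_x>t/2\}$. The moment assumption gives $EY_x^{5/2}\le Ct^{-5/2}$ and $EY_x\le a_0/2$. If $a\le a_0/4$, then (N2) gives $H(t)\le CN(Y-EY)^{5/2}$, and (10) proves (13) in this range.

For $t\le T$, take $a$ so small that $\lambda(t/2)\ge2at$ throughout. Considering $\mu_x\le t/2$ and $\mu_x>t/2$ separately, we get

$$E\psi(y_x-t)=-\lambda(t-\mu_x)\le-2at+C|\mu_x|^{5/2}t^{-3/2}.$$

Apply (N2) and (10) to the variables $\psi(y_x-t)-E\psi(y_x-t)$, and use $\|\mu_X\|_*\le Cs$. This completes the proof of (13).

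Let $U_t=\{\hat\theta>t\}$. Lowering $\hat\theta$ slightly on $U_t$ preserves isotonicity, so $\sum_{U_t}\psi(y_x-\hat\theta_x)\ge0$, and hence $\Phi_t(U_t)\ge0$. Both $\Phi_t(U_t)$ and $a\min(t,1)p(U_t)$ are therefore at most $H(t)$.

For $K\ge1$, write $\theta^K$ for $\theta$ clipped to $[-K\omega,K\omega]$, and let

$$T_K=\{L(\hat\theta^K)-L(\hat\theta)\}+\|\hat\theta-\hat\theta^K\|^2,$$

a sum of two nonnegative terms. By (11), the fitted values above $K\omega$ contribute to $T_K$ at most

$$\int_{K\omega}^\infty\big(\Phi_t(U_t)+2t\,p(U_t)\big)dt\le C\int_{K\omega}^\infty(1+t)H(t)\,dt.$$

The values below $-K\omega$ are treated by reversing the order and all signs. Thus $ET_K\le Cs^2K^{-1/2}$.

Next compare $\hat\theta^K$ with $(\theta^\circ)^K$. Integrating the last bound of Theorem 1 over $|t|\le K\omega$ gives $D((\theta^\circ)^K)=o_P(s^2)$. The fourth moment bound on $u_X$ gives $\|(\theta^\circ)^K-u\|^2\le Cs^2K^{-2}+2\tau^2$. Since $L(\hat\theta^K)\le L((\theta^\circ)^K)+T_K$, Lemma 8(b) yields

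$$\tfrac12\|\hat\theta^K-u\|^2+D(\hat\theta^K)\le T_K+Cs^2K^{-2}+o_P(s^2).$$

On the other hand, $D(\hat\theta^K)\ge-12K\omega\Delta=-o_P(s^2)$. Letting $d\to\infty$ and then $K\to\infty$, we conclude that

$$\|\hat\theta-u\|=o_P(s),\qquad L(0)-L(\hat\theta)=\tfrac12\omega^2+o_P(s^2).$$

Because $|\lambda(h)|\le C|h|$,

$$|R(\hat\theta)-R(u)|\le C(\|\hat\theta-\mu\|+\|b\|)\,\|\hat\theta-u\|=o_P(s^2).$$

Lemma 8(c) now gives the stated test loss. Finally, up to $o_P(s^2)$,

$$\operatorname{opt}(\hat\theta)=\tfrac12\big(\|b\|^2-\|\mu\|^2+\omega^2\big)=\langle b,u\rangle=m\tau.\qquad∎$$

**Theorem 3:**

**Proof.** By (7), the vector $(u_X/\omega,\,b_X/s)$ is a sum of $d$ independent centered vectors of size $O(d^{-1/2})$. It is therefore asymptotically normal along any subsequence on which its covariance converges. Its fourth moments are bounded. Hence $u_X/\omega$ converges in law to $Z$, and for each $Q\in\mathcal Q_k$ the vector $\bar u=\omega Q(u/\omega)$ satisfies

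$$\frac{\|\bar u\|^2}{\omega^2}\to\gamma(Q),\qquad\frac{\langle u,\bar u\rangle}{\omega^2}\to\gamma(Q),\qquad\langle b,\bar u\rangle=\gamma(Q)\,m\tau+o(\tau). \tag{14}$$

The last relation uses (6), $\omega s\asymp\tau$, and the linearity of Gaussian conditional expectations.

Grow the complete binary tree of groups to depth $k$, making the optimal cut of every group whether or not GIRP has reached it. Each node $G$ corresponds to an interval $I$ in the Gaussian tree. We prove by induction on the depth that:

(i) $G=U\setminus U'$ for upper sets $U'\subseteq U$ with $D(U)=o_P(s)$ and $D(U')=o_P(s)$;

(ii) $p(G\,\triangle\,\{u/\omega\in I\})=o_P(1)$;

(iii) the weight and the value of $G$, divided by $\omega$, converge in probability to $z_I$ and $\operatorname{val}(I)$.

At the root, (i) and (ii) hold because $D(V)=-\xi[V]=O_P(n^{-1/2})$. Assume (i) and (ii) for $G$. We derive (iii) for $G$, and (i) and (ii) for its children.

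By Lemma 8(a) and $s=O(\omega)$, for every fixed $z$,

$$\Phi_{z\omega}(G)/\omega\to P(Z\in I)(z_I-z)$$

in probability. Since $\Phi_t(G)$ is nonincreasing in $t$, every weight $w$ of $G$ satisfies $w/\omega\to z_I$.

The set $U''=U'\cup G^+$ maximizes $\Phi_w$ among the upper sets of $V$ lying between $U'$ and $U$. We compare it with

$$U^\circ=U'\cup\big(U\cap\{\theta^\circ>w\}\big).$$

For any upper sets $U_1,U_2$,

$$D(U_1\cap U_2)+D(U_1\cup U_2)=D(U_1)+D(U_2),$$

and each term is at least $-\Delta$. So the property $D=o_P(s)$ is preserved by unions and intersections. By Theorem 1, whose last bound is uniform in $t$, we get $D(U^\circ)=o_P(s)$.

Let $W=G^+\triangle(G\cap\{u>w\})$. Then

$$(u-w)[G^+]=(u-w)_+[G]-|u-w|[W],$$

while

$$(u-w)[G\cap U^\circ]\ge(u-w)_+[G]-\tau\,p(A_w).$$

Here $\tau\,p(A_w)\le C\tau s=o(s)$. By Lemma 8(a), the inequality $\Phi_w(U'')\ge\Phi_w(U^\circ)$ becomes

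$$|u-w|[W]+D(U'')\le o_P(s).$$

The first term is nonnegative and the second is at least $-\Delta$, so both are $o_P(s)$. This gives (i) for the children. For every $\delta>0$,

$$p(W)\le p(\{|u-w|\le\delta\omega\})+\frac{o_P(s)}{\delta\omega}\le\delta+o_P(1),$$

which gives (ii) for the children. The value of $G$ is $(u-w)_+[G]+o_P(s)$, which completes (iii).

The tree has finitely many nodes. By (iii), with probability tending to one, the values of the groups are positive and respect all strict inequalities among the values of the intervals. The first $k$ choices of GIRP are then valid choices for the Gaussian procedure, and they define $Q_k\in\mathcal Q_k$. By (ii) and (iii),

$$\|M_k-\omega Q_k(u/\omega)\|=o_P(\omega).$$

With probability tending to one, $M_k$ is also isotonic and bounded by $K\omega$, for a constant $K$ depending on $k$. By (i), $D(M_k)=o_P(\omega s)=o_P(\tau)$. Hence (12) and (14) give

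$$\operatorname{opt}(M_k)=(\gamma(Q_k)+o_P(1))\,m\tau,$$

and Theorem 2 gives the ratio of optimisms.

It remains to take expectations in case (S). There $M_k$ is always isotonic (Luss et al. 2012, Theorem 4), and $\|M_k\|^2=\langle y,M_k\rangle$. With $N^*=N(\varepsilon)+N(-\varepsilon)$, property (N1) gives

$$\|M_k\|\le\omega+12N^*,\qquad|\operatorname{opt}(M_k)|\le12N^*(\omega+12N^*).$$

By (10), the variables $\operatorname{opt}(M_k)/\tau$ have bounded moments of order $5/4$, so they are uniformly integrable. The claim for the degrees of freedom follows. ∎
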